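# Cutting One Edge Proves the $3^L$ Capacity Bound for Graph Connectivity, Even with Signed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth limits the length of the paths that a Transformer can follow. Ye, Fu, Jia and Sharan made this exact for the Disentangled Transformer: $L$ layers decide connectivity up to diameter $3^L$, while every model with nonnegative weights fails on a graph of diameter $3^L+1$. We give a short proof of their theorem. Each output is a polynomial in the edges, with nonnegative coefficients and degree at most $3^L$. On a path with $3^L+1$ edges, a positive monomial must omit an edge, and cutting that edge creates a false positive. The proof needs fewer vertices than the original. A separate argument with the same cut removes the nonnegativity assumption.

## 1 Introduction

Graph connectivity is a standard test of whether a Transformer can compose many steps of reasoning. Ye et al. (2026) use it to explain why training sometimes yields an algorithm and sometimes a shortcut. Their explanation rests on an exact capacity theorem: an $L$-layer Disentangled Transformer can handle every graph of diameter at most $3^L$, but no choice of nonnegative weights handles every graph of diameter $3^L+1$.

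The first half is a direct construction, and the work lies in the second. The original proof splits according to whether some hidden layer, on some graph, gives a positive score to a disconnected pair. If so, it takes the earliest such layer and traces the error back through certificate trees. If not, it labels the hidden columns by vertices and bounds the spread of each column by induction, using the certificates again. Since the answer is just $3^L$, it is natural to ask:

> ***Can the capacity bound be read off from the fact that attention is cubic?***

It can. Our contributions are the following.

**A degree count proves the capacity theorem.** We examine one output entry on one path (Theorem 4.3). The proof uses no certificate trees, column labels or locality estimates. It produces a counterexample of diameter exactly $3^L+1$, as the original does. It also lowers the required number of vertices from $\frac73\cdot3^L+2$ to $\frac32\cdot3^L+\frac52$.

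**Negative weights do not increase capacity.** The same conclusion holds for arbitrary real weights (Theorem 4.6). This extension has its own proof, in Appendix A, and the proof of the original theorem does not depend on it.

## 2 Related Work

Transformers of logarithmic depth can solve connectivity (Sanford et al., 2024; Merrill & Sabharwal, 2025). The exact threshold is due to Ye et al. (2026), for an architecture adapted from Friedman et al. (2023) and Nichani et al. (2024). Theirs is the closest work and the only earlier proof we know. Yang et al. (2026) study a looped model whose range also triples at each step.

The ingredients of our proofs are known. Stacked ReLU or linear attention is a piecewise polynomial or polynomial map of degree at most $3^L$ (Lai et al., 2024; Henry et al., 2024). Gai et al. (2026) use this growth to bound the depth needed to represent polynomial maps. Altering a long figure at a place that a small test does not inspect goes back to Minsky & Papert (1969). That the minimal witnesses of $s$–$t$ connectivity are paths is basic in monotone complexity (Karchmer & Wigderson, 1988).

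Our extension to signed weights uses indistinguishability of local views, a technique from distributed computing (Linial, 1992). Loukas (2020) carries lower bounds from that field to graph neural networks. The extension also keeps two ideas of Ye et al.: hidden false positives reach the output, and in their absence the range of a model at most triples per layer. No result from these papers is assumed below.

## 3 Problem Setup and Preliminary Example

Throughout, $L\ge1$ and $D:=3^L$. Matrix inequalities are entrywise.

### 3.1 Graph Connectivity Task

Graphs are simple and undirected, with vertex set $[n]=\{1,\dots,n\}$. We follow the conventions of Ye et al.

**Definition 3.1 (Adjacency, distance and diameter).** The adjacency matrix $A$ of $G$ has $A_{ij}=1$ when $i=j$ or $\{i,j\}$ is an edge, and $A_{ij}=0$ otherwise. We write $d_G(u,v)$ for shortest-path distance, which is infinite between components. The diameter $\operatorname{diam}(G)$ is the largest *finite* distance.

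Because $A$ has ones on its diagonal, for every $k\ge0$,

$$[A^k]_{uv}>0\iff d_G(u,v)\le k. \tag{1}$$

### 3.2 Disentangled Transformer

**Definition 3.2 (Model).** An $L$-layer Disentangled Transformer has weights $W_\ell\in\mathbb R^{2^\ell n\times2^\ell n}$ for $\ell=1,\dots,L$. On a graph $G$ it computes

$$h_0=[I_n,\ A],\qquad S_\ell=\tfrac1n\operatorname{ReLU}\big(h_{\ell-1}W_\ell h_{\ell-1}^\top\big),\qquad h_\ell=[h_{\ell-1},\ S_\ell h_{\ell-1}].$$

Its output $Z(G)=h_L[I_n,\dots,I_n]^\top$ is the sum of the $n\times n$ blocks of $h_L$. The model is **perfect** on $G$ if $Z(G)_{uv}>0$ holds exactly for the connected pairs $u,v$.

### 3.3 Preliminary Example

Take $L=1$, $n=7$ and $W_1\ge0$. Each output is then a polynomial of degree at most $3$ in the edge indicators $x_{ij}$, with nonnegative coefficients. Consider two graphs of diameter $4$:

$$1-2-3-4-5\quad\text{(with $6,7$ isolated)},\qquad\qquad 1-2\quad\ 7-6-3-4-5.$$

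Suppose the model connects $1$ to $5$ in the first graph because of the monomial $x_{12}x_{34}x_{45}$. That monomial is also positive on the second graph, where $1$ and $5$ are disconnected. Every monomial of degree at most $3$ omits one of the four edges, so some such cut is always available.

## 4 Theory

### 4.1 Expressivity and Capacity

We begin with the construction of Ye et al. (their Theorem 4.3), so that both halves of the threshold are proved here.

**Theorem 4.1 (Expressivity).** *If every $W_\ell$ is the identity, the model is perfect on all graphs of diameter at most $3^L$.*

*Proof.* We claim that the blocks of $h_\ell$ have the form $q_j(A)$, for univariate polynomials $q_j$ with nonnegative coefficients and largest degree $3^\ell$. This holds for $h_0$. Such blocks are symmetric and nonnegative, so the next layer appends the blocks $\frac1n\big(\sum_i q_i(A)^2\big)q_j(A)$, and the largest degree triples.

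Hence $Z(G)=q(A)$ for some $q$ of degree $D$ with nonnegative coefficients. By (1), $Z(G)_{uv}>0$ if and only if $d_G(u,v)\le D$. ∎

**Definition 4.2 (Capacity).** For given $L$ and $n$, the capacity is the largest $d$ for which a single choice of weights is perfect on all graphs of diameter at most $d$.

The main result is the matching upper bound.

**Theorem 4.3 (Capacity).** *Let $n\ge(3^{L+1}+5)/2$, and let $W_\ell\ge0$ for all $\ell$. Then the model is not perfect on some $n$-vertex graph of diameter exactly $3^L+1$.*

Since $(3D+5)/2\le\frac73D+2$, this contains Theorem 4.5 of Ye et al. The counterexample will be a path, or a path that has been cut and then lengthened to restore its diameter.

**Definition 4.4 (Cut graph).** Let $Q$ be a path on at most $D+2$ vertices of $[n]$, and let $e$ be one of its edges. Deleting $e$ splits $Q$ into two pieces. Extend the longer piece (either one in a tie) from its cut end, through vertices outside $Q$, until it has $D+2$ vertices. Leave all other vertices isolated, and call the result $Q_e$.

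There is room for this when $n\ge(3D+5)/2$. Indeed, $D$ is odd, so the shorter piece has at most $(D+1)/2$ vertices, and $(D+1)/2+(D+2)\le n$. The graph $Q_e$ has diameter $D+1$, contains every edge of $Q$ except $e$, and keeps the two pieces in different components.

*Proof of Theorem 4.3.*

**Step 1. Counting the degree.** Regard each $A_{ij}=A_{ji}$ with $i\ne j$ as a variable, the indicator of the edge $\{i,j\}$. Every entry of $h_0$ is $0$, $1$ or a variable. As all weights and states are nonnegative, ReLU acts as the identity, and layer $\ell$ appends

$$\tfrac1n\,h_{\ell-1}W_\ell h_{\ell-1}^\top h_{\ell-1}.$$

Each new entry is thus a nonnegative combination of products of three old entries. By induction, every entry of $h_L$, and hence of $Z$, is a polynomial with nonnegative coefficients and degree at most $3^L=D$.

**Step 2. Cutting an unused edge.** Let $P$ be the path $1,2,\dots,D+2$, with all other vertices isolated. It has diameter $D+1$. Let $f$ be the polynomial giving the output entry $(1,D+2)$.

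If the model is perfect on $P$, then $f(P)>0$, so some term of $f$ is positive on $P$. This term involves only edges of $P$, and at most $D$ of them. It therefore omits one of the $D+1$ edges, say $e$, and remains positive on $P_e$. All other terms are nonnegative, so $f(P_e)>0$. But $1$ and $D+2$ are disconnected in $P_e$.

The model thus fails on $P$ or on $P_e$, and both have diameter $D+1$. ∎

**Comparison with the original proof.** A positive monomial is the algebraic form of a certificate in Lemma B.1 of Ye et al. They count the *vertices* in a certificate for a *wrong hidden score*. We count the *edges* in a certificate for a *correct output*. The edge count gives exactly $3^L$, so the earliest faulty layer, the column labels and the locality induction of their Lemma B.2 all become unnecessary. We also never copy a certificate to other vertices, a delicate step when the weights are not permutation equivariant.

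**Remark 4.5 (The fact used in training dynamics).** The per-sample gradient analysis of Ye et al. calls on Lemma B.2 to prove their Lemma C.12: if $W_\ell=M_\ell\otimes I_n$ with $M_\ell\ge0$ for all $\ell$, then $Z_{uv}>0$ implies $d_G(u,v)\le D$. This also follows directly. If $h_{\ell-1}$ has blocks $X_j$, the appended blocks are $\frac1n\sum_{p,q}(M_\ell)_{pq}X_pX_q^\top X_j$. By induction, $Z$ is a polynomial in $A$ of degree at most $D$, and (1) applies.

### 4.2 Capacity with Signed Weights

With negative weights, terms can cancel and ReLU is no longer the identity, so the degree argument does not apply. The conclusion still holds.

**Theorem 4.6 (Capacity with signed weights).** *Let $n\ge(3^{L+1}+5)/2$. For arbitrary real weights, the model is not perfect on some $n$-vertex graph of diameter exactly $3^L+1$.*

*Sketch of proof.* Each $S_\ell$ is one of the nonnegative summands of the output, so a perfect model never attends across components. Suppose the state of each vertex depends only on what lies within $r$ steps of it. Two vertices more than $2r$ apart on a path cannot detect a suitable cut between them, so they cannot attend to each other either. The next state therefore depends only on what lies within $3r$ steps. After $L$ layers, the first vertex of $P$ cannot detect a cut at the last edge. Appendix A gives the full proof.

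**Corollary 4.7.** *For every $n\ge3^L+2$, the capacity over all real weights is exactly $3^L$.*

The corollary is also proved in Appendix A. Its range of $n$ is the best possible: on fewer vertices every graph has diameter at most $3^L$, so the model of Theorem 4.1 never errs.

## 5 Discussion and Conclusion

For nonnegative weights, the capacity theorem compares two numbers: a monomial holds at most $3^L$ edges, and joining the ends of a longer path takes more. For signed weights, the same threshold holds because the output exposes every positive attention score.

The smaller vertex requirement covers the experimental settings $(L,n)=(1,8)$ and $(3,64)$ of Ye et al., which lie just below their stated bound. We do not claim that it is optimal for counterexamples of diameter *exactly* $3^L+1$. Our results concern what the model can represent, and we have not revisited the convergence analysis of Ye et al. Neither proof covers softmax, layer normalization or signed value matrices.

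## Appendix A: Details for Capacity with Signed Weights

**Theorem 4.6 (restated).** *Let $n\ge(3^{L+1}+5)/2$. For arbitrary real weights, the model is not perfect on some $n$-vertex graph of diameter exactly $3^L+1$.*

Let $\mathcal F$ be the family of graphs on $[n]$ that have diameter $D+1$ and whose components are paths, single vertices included. It contains the path $P$ from §4.1 and every cut graph $Q_e$. The **$r$-view** of a vertex $i$ is the set of walks of length at most $r$ starting at $i$, recorded as sequences of vertices.

**Lemma A.1 (Distant cuts preserve views).** *Let $Q$ be a component of $G\in\mathcal F$, and let $e$ be an edge of $Q$. If $i\in Q$ is at distance at least $r$ from both endpoints of $e$, then $i$ has the same $r$-view in $G$ and in $Q_e$.*

*Proof.* Among the vertices of $Q$, only the endpoints of $e$ have different neighbors in the two graphs. A walk from $i$ needs at least $r$ steps to reach one of them, so its first $r$ steps have the same choices in both graphs. ∎

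*Proof of Theorem 4.6.* Suppose the model is perfect on every graph in $\mathcal F$. Write $h_\ell[i]$ for row $i$ of $h_\ell$. By Definition 3.2, $(S_\ell)_{ik}$ depends only on the rows $h_{\ell-1}[i]$ and $h_{\ell-1}[k]$.

**Step 1. Attention stays inside components.** Whatever the weights, ReLU makes every $S_\ell$ nonnegative, and hence every $h_\ell$ too. The first block of $h_{\ell-1}$ is $I_n$, so $S_\ell$ is a block of $h_\ell$ and therefore of $h_L$. This gives $0\le S_\ell\le Z$. Since the model is perfect on $\mathcal F$,

$$S_\ell(G)_{ik}=0\quad\text{whenever $G\in\mathcal F$ and $i,k$ are disconnected in $G$.} \tag{2}$$

**Step 2. States depend only on views.** We prove the following by induction on $\ell$.

> **Claim.** If $i$ has the same $3^\ell$-view in two graphs of $\mathcal F$, then $h_\ell[i]$ is the same on both.

For $\ell=0$, the $1$-view of $i$ determines row $i$ of $A$. Now assume the claim for $\ell-1$, and put $r=3^{\ell-1}$.

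We first show that $S_\ell(G)_{ik}=0$ whenever $G\in\mathcal F$ and $d_G(i,k)>2r$. By (2), we may assume that $i$ and $k$ lie in one component $Q$. Let $e$ be the $(r+1)$-st edge on the path from $i$ to $k$. Both endpoints of $e$ are at distance at least $r$ from each of $i$ and $k$. By Lemma A.1 and the induction hypothesis, replacing $G$ by $Q_e$ changes neither $h_{\ell-1}[i]$ nor $h_{\ell-1}[k]$. Since $i$ and $k$ are disconnected in $Q_e\in\mathcal F$, (2) gives

$$S_\ell(G)_{ik}=S_\ell(Q_e)_{ik}=0.$$

Consequently, on every $G\in\mathcal F$,

$$h_\ell[i]=\Big[\,h_{\ell-1}[i],\ \sum_{k:\ d_G(i,k)\le2r}(S_\ell)_{ik}\,h_{\ell-1}[k]\,\Big]. \tag{3}$$

The $3r$-view of $i$ determines which vertices $k$ occur in this sum. It also determines the $r$-view of each such $k$, including $i$ itself: fix a walk of length at most $2r$ from $i$ to $k$, and list its continuations by at most $r$ steps. By the induction hypothesis, it therefore determines every row and every score on the right of (3). This proves the claim.

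**Step 3. Cutting the last edge.** Let $e=\{D+1,D+2\}$ be the last edge of $P$. By Lemma A.1, vertex $1$ has the same $D$-view in $P$ and in $P_e$. The claim for $\ell=L$ gives

$$Z(P)_{1,D+2}=Z(P_e)_{1,D+2}.$$

This pair is connected in $P$ and disconnected in $P_e$, so the model errs on one of them. Both graphs belong to $\mathcal F$, a contradiction. ∎

*Proof of Corollary 4.7.* Theorem 4.1 shows that the capacity is at least $D$. For the upper bound, a failure at diameter *at most* $D+1$ suffices. Enlarge $\mathcal F$ to all disjoint unions of paths on $[n]$ with diameter at most $D+1$, and omit the extension in Definition 4.4, so that $Q_e$ is simply $Q-e$ together with isolated vertices. The extension served only to keep $Q_e$ in $\mathcal F$, which now holds without it. Lemma A.1 and Steps 1–3 therefore apply unchanged, and they require only that $P$ exist, that is, $n\ge D+2$. ∎
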